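# HOW FAR CAN GATED ISTA OVERSHOOT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An overshoot gate lengthens each coordinate of an ISTA update by its own input-dependent factor. We ask how large these factors may be if convergence is to hold whatever the gate has learned. Let τ be the step size multiplied by the Lipschitz constant of the gradient, and let φ = (1+√5)/2. For Ω ≤ φ, we prove that arbitrary gates with values in [1, Ω] give convergence on convex composite problems if and only if Ωτ < 2. This replaces the standard condition Ω < 2 − τ/2 for relaxed forward-backward splitting by an exact one. For every Ω > φ the rule fails. At the usual step τ = 1, we show that gates may deviate from one by σ if and only if σ < φ^{−1/2}, which raises the admissible overshoot from 1.5 to 1.786. Finally, element-wise gates below 2 can make ISTA cycle on the Lasso, where scalar gates cannot.

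## 1 INTRODUCTION

The task in sparse coding is to estimate a vector $x_s\in\mathbb R^n$ with few non-zero entries from an observation $y=Ax_s+\varepsilon$. A standard approach is to solve the Lasso (Tibshirani, 1996) with the iterative shrinkage-thresholding algorithm, ISTA (Daubechies et al., 2004). Gregor & LeCun (2010) turned the iterations of ISTA into the layers of a trainable network, LISTA.

Wu et al. (2020) observed that the best multiple of an ISTA update is at least one. They therefore equipped LISTA with *overshoot gates*, which stretch the update by a learned factor in each coordinate, and they left the asymptotic behavior of such gates open. Their observation bounds a useful overshoot from below. We study the other side: **how far can a gate be allowed to overshoot, if nothing is known about it except its range?**

When all coordinates share one factor η, the method is relaxed forward-backward splitting. It converges for $\eta<2-\tau/2$, where τ is the normalized step size (Condat, 2013; Combettes & Yamada, 2015). The averagedness constant behind this bound is tight (Huang et al., 2020), so that argument cannot be pushed further. Larger ranges are known in two cases. For under-relaxation, $\eta\le1$, the condition $\eta\tau<2$ suffices (Salzo, 2017). For a quadratic data term and $\tau\le1$, every $\eta<2$ is admissible (Condat et al., 2023). Recent sharp results on relaxation concern other methods, such as the proximal point algorithm (Wang et al., 2024) and Douglas–Rachford splitting (Santamaria, 2026). None of these results covers an overshoot that varies freely over both coordinates and layers.

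The paper makes three contributions.

- We determine the admissible step sizes exactly for every cap $\Omega\le\varphi$ on the gates, where φ is the golden ratio. The condition is $\Omega\tau<2$, as for gradient descent. To our knowledge this is new even for one constant relaxation parameter. We also show that φ is the largest cap for which this rule holds.
- At the usual step size of ISTA, we find the exact radius $\varphi^{-1/2}$ of the largest safe range of gates centered at one.
- We show that the range $\eta<2$ of the quadratic case extends neither to element-wise gates on the Lasso nor to constant overshoot with a general data term.

**Notations:** The norm $\|\cdot\|$ is Euclidean, $\odot$ is the element-wise product, and $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$. We write $\operatorname{prox}_r(w)$ for the minimizer of $r(z)+\frac12\|z-w\|^2$.

## 2 BACKGROUND

We consider the problem

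$$\min_x\;F(x):=f(x)+\lambda r(x),\qquad\lambda>0, \tag{1}$$

with minimum value $F^*$. The Lasso has $f(x)=\frac12\|Ax-y\|^2$ and $r(x)=\|x\|_1$. For signals that are sparse in an orthonormal basis Ψ, one takes $r(x)=\|\Psi x\|_1$.

**Assumption 1.** *The function $f$ is convex with an $L$-Lipschitz gradient, $r$ is proper, closed and convex, and $F$ has bounded sublevel sets.*

ISTA with step size $1/\gamma$ and the overshoot gates of Wu et al. (2020) is

$$\begin{aligned}
\tilde x^{(t+1)}&=\operatorname{prox}_{\lambda r/\gamma}\big(x^{(t)}-\nabla f(x^{(t)})/\gamma\big),\\
x^{(t+1)}&=x^{(t)}+o_t\odot\big(\tilde x^{(t+1)}-x^{(t)}\big).
\end{aligned}\tag{2}$$

In a network, $o_t\in\mathbb R^n$ is a learned function of $x^{(t)}$ and $y$. We allow any sequence of vectors with entries in a given interval.

**Definition 1.** *An interval $I$ is **safe at** $\tau>0$ if $F(\tilde x^{(t)})\to F^*$ for every problem satisfying Assumption 1, every $\gamma>0$ with $L/\gamma\le\tau$, every $x^{(0)}$, and every sequence of gates $o_t\in I^n$.*

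If $r=0$, Eq. (2) is gradient descent with coordinate-wise steps, and the descent lemma shows that gates in $[1,\Omega]$ decrease $f$ when $\Omega\tau<2$. The question is how much of this range survives the shrinkage step.

## 3 SPARSE CODING WITH ARBITRARY OVERSHOOT GATES

Section 3.1 fixes the cap on the gates and varies the step size. Section 3.2 fixes the usual step size and varies the gates. All proofs are in the appendix.

### 3.1 Gates up to the Golden Ratio

For moderate gates, shrinkage costs nothing.

**Theorem 1.** *Let $1\le\Omega\le\varphi$. The interval $[1,\Omega]$ is safe at τ if and only if*

$$\Omega\tau<2. \tag{3}$$

*If Eq. (3) fails, a constant gate already cycles on a one-dimensional Lasso problem.*

Eq. (3) is therefore also the exact condition for the Lasso alone, and for scalar relaxation alone. The proof uses the convexity of $f$ around three consecutive iterates, which is information that averagedness does not capture.

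#### 3.1.1 Beyond the Golden Ratio?

The restriction $\Omega\le\varphi$ cannot be weakened.

**Theorem 2.** *Let $\varphi<\Omega\le2$ and*

$$\tau_c(\Omega):=2-\frac{2}{\big(1+\sqrt{2-\Omega}\big)^2}.$$

*Then $\tau_c(\Omega)<2/\Omega$, and $[1,\Omega]$ is not safe at any $\tau>\tau_c(\Omega)$. The failure is a cycle of period two in $\mathbb R^2$, with a constant gate vector, a least-squares $f$, and $r(x)=\|\Psi x\|_1$ for an orthogonal Ψ.*

Thus gated ISTA has the stability range of gradient descent precisely when the gates are capped at or below φ. Since $\tau_c(2)=0$, no step size makes $[1,2]$ safe. The golden ratio also bounds the dual step in the classical analysis of ADMM (Glowinski, 1984), but our proof does not use that result.

### 3.2 Gates at the Usual Step Size

ISTA is normally run with $\gamma\ge L$, as in the analysis of Wu et al. (2020). This corresponds to $\tau=1$, where the standard bound is $3/2$.

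**Theorem 3.** *Let $0\le\sigma<1$. The interval $[1-\sigma,1+\sigma]$ is safe at $\tau=1$ if and only if*

$$\sigma<\varphi^{-1/2}=0.7861\ldots$$

In particular, all overshoot gates bounded by 1.786 are safe. Forbidding gates below one gains little: Theorem 2 shows that $[1,\Omega]$ is unsafe at $\tau=1$ once $\Omega>2\sqrt2-1=1.828\ldots$

The proofs of safety also give rates.

**Proposition 1.** *In the safe cases of Theorems 1 and 3,*

$$\sum_t\|\tilde x^{(t+1)}-x^{(t)}\|^2<\infty\quad\text{and}\quad F(\tilde x^{(t)})-F^*=O(1/t).$$

*If the gates are scalar, $x^{(t)}$ converges to a minimizer. For the Lasso, $x^{(t)}$ converges linearly to a minimizer with element-wise gates as well.*

These results apply to the two gate functions of Wu et al. (2020). In their notation, and for $a_o\ge0$, the gates exceed one by at most $a_o|\sum_iy_i|$ and $a_o/\epsilon$, respectively. Keeping that quantity below 0.786 guarantees the convergence of Eq. (2) with $\gamma\ge L$, whatever the other gate parameters are.

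## 4 COMPARISONS AND EXAMPLES

### 4.1 Comparison with Known Ranges

Table 1 compares our results with the conditions collected by Condat et al. (2023).

*Table 1: Step sizes that guarantee convergence for gates in $[1,\Omega]$.*

| Ω | Known: scalar gates, any $f$ | Known: scalar gates, quadratic $f$ | Here: element-wise gates, any $f$ |
|---|---|---|---|
| 1.25 | τ < 1.5 | τ < 1.5 | τ < 1.6 (exact) |
| 1.5 | τ < 1 | τ ≤ 1 | τ < 4/3 (exact) |
| φ | τ < 0.763… | τ ≤ 1 | τ < 1.236… (exact) |
| 1.75 | τ < 0.5 | τ ≤ 1 | τ ≤ 1 (unsafe for τ > 10/9) |

### 4.2 Cycles with Gates below Two

The counterexamples for Theorems 2 and 3 apply the gates and the shrinkage in different bases. One might hope that the Lasso, which uses one basis for both, tolerates any cap below 2. It does not.

**Proposition 2.** *There is a Lasso problem with $A\in\mathbb R^{3\times4}$ on which Eq. (2), with $\gamma=L$ and gates in $(1,121/61]$, follows the cycle in Table 2. Along this cycle $F(\tilde x^{(t)})\not\to F^*$.*

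*Table 2: An exact cycle on the Lasso, with $x^{(4)}=x^{(0)}$.*

| $t$ | $x^{(t)}$ | $\tilde x^{(t+1)}$ | $o_t$ |
|---|---|---|---|
| 0 | (−58, 0, −60, −14) | (2, 12, 0, 4) | (119/60, 3/2, 119/60, 17/9) |
| 1 | (61, 18, 59, 20) | (0, 1, 0, 1) | (121/61, 32/17, 117/59, 20/19) |
| 2 | (−60, −14, −58, 0) | (0, 4, 2, 12) | (119/60, 17/9, 119/60, 3/2) |
| 3 | (59, 20, 61, 18) | (0, 1, 0, 1) | (117/59, 20/19, 121/61, 32/17) |

The hypothesis that $f$ is quadratic cannot be dropped from the range $\eta<2$ either.

**Proposition 3.** *For every $\eta<2$ sufficiently close to 2, there is a problem in $\mathbb R^5$ satisfying Assumption 1 on which Eq. (2), with $\gamma=L$ and the constant scalar gate η, has a cycle of period six with $F(\tilde x^{(t)})\not\to F^*$.*

## 5 CONCLUSION

Overshoot gates leave ISTA with the stability range of gradient descent up to the golden ratio, and no further. At the usual step size, the exact tolerance around one is $\varphi^{-1/2}$.

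Some values remain undetermined. At $\tau=1$, the critical cap for gates that only overshoot lies between 1.786 and 1.829 in general, and between 1.786 and 1.984 for the Lasso. Our analysis also keeps the weights and thresholds of ISTA fixed. It does not cover networks that learn different ones in each layer.

## APPENDIX

## 6 PROOF OF THEOREMS AND PROPOSITIONS

Dividing $F$ by γ and absorbing constants into $r$, we may assume that $\gamma=\lambda=1$ and that $\nabla f$ is τ-Lipschitz. For a fixed layer $t$, write

$$x=x^{(t)},\quad z=\tilde x^{(t+1)},\quad g=x-z,\quad u=\nabla f(x),\quad v=g-u\in\partial r(z).$$

A prime denotes the same quantity at layer $t+1$, and a subscript "−" denotes it at layer $t-1$. Put

$$a=x-x',\quad c=z-z',\quad\alpha=u-u',\quad\beta=v-v'.$$

Eq. (2) and the monotonicity of $\partial r$ give

$$a=o_t\odot g,\qquad g-g'=a-c=\alpha+\beta,\qquad\langle\beta,c\rangle\ge0. \tag{4}$$

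We also use the following inequality (Nesterov, 2004, Theorem 2.1.5), valid for all $x_1,x_2$ and all $L'\ge\tau$:

$$f(x_1)\ge f(x_2)+\langle\nabla f(x_2),x_1-x_2\rangle+\frac{\|\nabla f(x_1)-\nabla f(x_2)\|^2}{2L'}. \tag{5}$$

### 6.1 Three Lemmas

Our potentials are built on $\psi:=f(x)-\langle u,g\rangle+r(z)$. The sum $\psi+\frac12\|g\|^2$ is the forward-backward envelope of Patrinos & Bemporad (2013). Combining convexity inequalities with quadratic terms that carry memory is in the spirit of Lessard et al. (2016).

**Lemma 1.** *We have $\psi\le F(z)\le\psi+\frac\tau2\|g\|^2$ and*

$$\psi-\psi'\ge\langle g',c\rangle-\langle\alpha,g\rangle+\frac{\|\alpha\|^2}{2\tau}.$$

*Proof.* The first claim follows from the convexity and smoothness of $f$. For the second, add the inequalities

$$f(x)-f(x')\ge\langle u',a\rangle+\frac{\|\alpha\|^2}{2\tau},\qquad r(z)-r(z')\ge\langle g'-u',c\rangle.$$

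By Eq. (4), $\langle u',a-c\rangle-\langle u,g\rangle+\langle u',g'\rangle=-\langle\alpha,g\rangle$, which gives the claim. □

**Lemma 2.** *Let $\tau\le2$ and let the gates be bounded. Suppose that there are constants $C,\kappa>0$ and numbers $V=V_t$ such that, for all $t\ge1$,*

$$F(z)\le V\le F(z)+C(\|g\|^2+\|g_-\|^2),\qquad V-V'\ge\kappa\|g\|^2.$$

*Then all conclusions of Proposition 1 hold.*

*Proof.* The numbers $\delta_t=V_t-F^*$ are non-negative and non-increasing. Hence $\sum_t\|g\|^2<\infty$, and the points $z$ stay in a bounded sublevel set. Put $N_t=\|g\|^2+\|g_-\|^2$. For $t\ge2$,

$$\delta_{t-1}-\delta_{t+1}\ge\kappa N_t. \tag{6}$$

The vector $\nabla f(z)+v\in\partial F(z)$ has norm at most $(1+\tau)\|g\|$. With $X^*$ the set of minimizers, this gives

$$F(z)-F^*\le(1+\tau)\|g\|\operatorname{dist}(z,X^*). \tag{7}$$

Since $z$ and $N_t$ are bounded, $\delta_{t+1}\le\delta_t\le C_1\sqrt{N_t}$ for a constant $C_1$. By Eq. (6), $\delta_{t-1}\ge\delta_{t+1}+\kappa_1\delta_{t+1}^2$ with $\kappa_1=\kappa/C_1^2$. As long as $\delta_{t+1}>0$, it follows that

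$$\frac1{\delta_{t+1}}-\frac1{\delta_{t-1}}\ge\frac{\kappa_1}{1+\kappa_1\delta_1}.$$

Therefore $\delta_t=O(1/t)$.

For the Lasso, each sublevel set has a constant $\nu>0$ such that $F(z)-F^*\ge\nu\operatorname{dist}(z,X^*)^2$ on it (Bolte et al., 2017). Eq. (7) then gives $\delta_{t+1}\le\delta_t\le C_2N_t$. By Eq. (6), $\delta_t$ decays geometrically. So do $\|g\|$ and $\|a\|$, and hence $x^{(t)}$ converges linearly. Its limit is also the limit of $z$, so it is a minimizer.

For scalar gates $\eta_t>0$, let $x^*\in X^*$. The ISTA map is nonexpansive for $\tau\le2$, so $\langle g,x-x^*\rangle\ge0$ and

$$\|x'-x^*\|^2\le\|x-x^*\|^2+\eta_t^2\|g\|^2.$$

The last term is summable, so $\|x^{(t)}-x^*\|$ converges. Every cluster point of the bounded sequence $x^{(t)}$ is a minimizer. Taking $x^*$ to be one of them proves convergence. □

**Lemma 3.** *Let $0<\omega_1<\omega_2$. Suppose that vectors $a,c,\alpha\in\mathbb R^2$ satisfy*

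$$\|\alpha-\tfrac\tau2a\|=\tfrac\tau2\|a\|,\qquad\langle a-\alpha-c,c\rangle=0,\qquad\langle\alpha,c\rangle\ne0, \tag{8}$$

*and that $g=(a-c)/2$ satisfies*

$$\langle a-\omega_1g,\ \omega_2g-a\rangle\ge0. \tag{9}$$

*Then $[\omega_1,\omega_2]$ is not safe at τ. There is a cycle of period two with a constant gate vector, a quadratic $f$, and a regularizer proportional to $\|\Psi x\|_1$ for an orthogonal Ψ. If Eq. (9) is strict, $f$ can be a least-squares function.*

*Proof.* Let $H=\tau\alpha\alpha^T/\|\alpha\|^2$, $\ell=c/\|c\|$ and $P=\ell\ell^T$. By Eq. (8),

$$Ha=\alpha,\qquad P(I-H)a=c,\qquad\ell^TH\ell>0.$$

If Eq. (9) is strict, replace $H$ by a nearby matrix with $0\prec H\prec\tau I$, and redefine $c=P(I-H)a$ and $g=(a-c)/2$. A small enough change preserves Eq. (9) and $c\neq0$.

Let $m$ and $d$ be the midpoint and half-length of $[\omega_1,\omega_2]$. Eq. (9) says that $\|a-mg\|\le d\|g\|$. Hence $a-mg=d'Sg$ for a reflection $S$ and some $d'\in[0,d]$. The symmetric matrix $O=mI+d'S$ satisfies $Og=a$ and has its eigenvalues in $[\omega_1,\omega_2]$. Choose orthonormal coordinates in which $O$ is diagonal, and use its diagonal as the gate.

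Let Ψ have rows $\ell$ and $\ell^\perp$. Take $K>\|(I-H)a\|$ and define

$$x^*=K\ell,\qquad f(x)=\tfrac12(x-x^*)^TH(x-x^*)-K\langle\ell,x\rangle,\qquad r(x)=K\|\Psi x\|_1.$$

Then $F\ge0=F(x^*)$, and the sublevel sets of $F$ are bounded because $\ell^TH\ell>0$. If $H\succ0$, then $f$ is a least-squares function up to a constant.

At $x^*\pm a/2$, the gradient step gives $2K\ell\pm(I-H)a/2$. Shrinkage subtracts $K$ from the $\ell$-coordinate and sets the other coordinate to zero, which gives $x^*\pm c/2$. The gated update is therefore

$$x^*\pm a/2\mp Og=x^*\mp a/2.$$

Along this cycle, $F(x^*\pm c/2)\ge c^THc/8>0$. □

### 6.2 Proof of Theorem 1

*Necessity.* Suppose that $\Omega\tau\ge2$. Take $f(x)=(x-2)^2/\Omega-x$ and $r(x)=|x|$ on $\mathbb R$. Up to a constant, this is a Lasso problem with curvature $2/\Omega\le\tau$ and unique minimizer 2. From $x=2\pm1$ we get $z=2\pm(1-2/\Omega)\ne2$, and the gate Ω gives $x'=2\mp1$.

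*Sufficiency.* Suppose that $\Omega\tau<2$. If $\Omega=1$, enlarge it slightly. Put

$$E=\Omega-1,\qquad D=1-E,\qquad\rho=E/D,\qquad\Delta=1-E-E^2.$$

The hypothesis $\Omega\le\varphi$ means that $0<E\le1/\varphi$ and $\Delta\ge0$. Define

$$s=g+g',\qquad p=2g-\tfrac2\Omega a,\qquad e=\tfrac2\Omega a-\alpha.$$

By Eq. (4),

$$\alpha=2g-s-\beta,\qquad c=-Dg+s-\tfrac\Omega2p,\qquad e=s+\beta-p. \tag{10}$$

**Step 1: the constraints.** The gates lie in $[1,\Omega]$, so $\langle a-g,\Omega g-a\rangle\ge0$. Here $a-g=Eg-\frac\Omega2p$ and $\Omega g-a=\frac\Omega2p$. This inequality and $\langle\beta,c\rangle\ge0$ become

$$\langle g,p\rangle\ge\frac{\Omega}{2E}\|p\|^2,\qquad-\langle g,\beta\rangle\ge\frac1D\big\langle\beta,\tfrac\Omega2p-s\big\rangle. \tag{11}$$

Now use Eq. (5) with $L'=2/\Omega$. Summing it over the pairs $(x,x'),(x',x)$, and then over the pairs $(x_-,x),(x,x'),(x',x_-)$, gives

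$$\langle\alpha,e\rangle\ge0,\qquad\langle\alpha_-,e_-\rangle+\langle\alpha+\alpha_-,e\rangle\ge0. \tag{12}$$

**Step 2: the first potential.** Let $U=\psi+\|g\|^2$ and $\epsilon=\frac1{2\tau}-\frac\Omega4>0$. From Eq. (10) and $g'=s-g$,

$$\begin{aligned}
\langle g',c\rangle&=D\|g\|^2-(1+D)\langle g,s\rangle+\|s\|^2+\tfrac\Omega2\langle g-s,p\rangle,\\
-\langle\alpha,g\rangle+\tfrac\Omega4\|\alpha\|^2&=-D\|g\|^2-E\langle g,s+\beta\rangle+\tfrac\Omega4\|s+\beta\|^2,\\
\|g\|^2-\|g'\|^2&=2\langle g,s\rangle-\|s\|^2.
\end{aligned}$$

In the sum of the right-hand sides, the only terms containing $g$ are $\frac\Omega2\langle g,p\rangle-E\langle g,\beta\rangle$. Lemma 1 and Eq. (11) therefore give $U-U'\ge\epsilon\|\alpha\|^2+R_0$, where

$$R_0=\frac{\Omega^2}{4E}\|p\|^2+\rho\big\langle\beta,\tfrac\Omega2p-s\big\rangle-\frac\Omega2\langle s,p\rangle+\frac\Omega4\|s+\beta\|^2.$$

**Step 3: the second potential.** Put $m=\alpha_-+2g$, so that $m'=s-\beta$. Let

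$$W=\tfrac12\|g\|^2+\tfrac12\langle\alpha_-,e_-\rangle+\frac{\|m\|^2}{4E}.$$

By Eq. (12), $W\ge0$ and

$$\tfrac12\langle\alpha_-,e_-\rangle-\tfrac12\langle\alpha,e\rangle\ge-\tfrac12\langle2\alpha+\alpha_-,e\rangle=\langle s+\beta-g,e\rangle-\tfrac12\langle m,e\rangle.$$

Also $\frac1{4E}\|m\|^2-\frac12\langle m,e\rangle\ge-\frac E4\|e\|^2$. In the resulting lower bound for $W-W'$, the terms containing $g$ are $\langle g,s-e\rangle=\langle g,p\rangle-\langle g,\beta\rangle$. Eq. (11) gives $W-W'\ge R_1$, where

$$R_1=\frac{\Omega}{2E}\|p\|^2+\frac1D\big\langle\beta,\tfrac\Omega2p-s\big\rangle-\frac{\|s\|^2}2+\langle s+\beta,e\rangle-\frac E4\|e\|^2-\frac{\|s-\beta\|^2}{4E}.$$

**Step 4: combining the potentials.** Substituting $e=s+\beta-p$ and expanding, we obtain

$$\begin{aligned}
4R_0={}&\Omega\|s\|^2+\Omega\|\beta\|^2+\tfrac{\Omega^2}E\|p\|^2\\
&+2(\Omega-2\rho)\langle s,\beta\rangle-2\Omega\langle s,p\rangle+2\Omega\rho\langle\beta,p\rangle,\\[2pt]
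4(R_0+R_1)={}&(3-\tfrac1E)\|s\|^2+(5-\tfrac1E)\|\beta\|^2+(4+\tfrac3E)\|p\|^2\\
&+2\,\tfrac{1+2E-7E^2}{ED}\langle s,\beta\rangle-6\langle s,p\rangle+2(5-\tfrac1E)\rho\langle\beta,p\rangle.
\end{aligned}$$

Set $q=\beta+\rho p$. In the variables $(s,q,p)$, these two quadratic forms have the matrices

$$M_0=\begin{pmatrix}\Omega&\Omega-2\rho&\frac{3E^2-1}{D^2}\\ \Omega-2\rho&\Omega&0\\ \frac{3E^2-1}{D^2}&0&\frac{\Omega\Delta}{ED^2}\end{pmatrix},\qquad
M_1=\begin{pmatrix}3-\frac1E&\frac{1+2E-7E^2}{ED}&-\frac{4\Delta}{D^2}\\ \frac{1+2E-7E^2}{ED}&5-\frac1E&0\\ -\frac{4\Delta}{D^2}&0&\frac{(3+E)\Delta}{ED^2}\end{pmatrix}.$$

The form $4(R_0+JR_1)$ has the matrix $(1-J)M_0+JM_1$. We claim that for some $J\in[0,1]$ and $\epsilon_1>0$,

$$R_0+JR_1\ge\epsilon_1(\|s\|^2+\|q\|^2). \tag{13}$$

Note that the upper-left $2\times2$ block of $M_0$ has determinant $4E\Delta/D^2\ge0$, so it is positive semidefinite.

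*Case $3E^2\le1$.* Take $J=0$. Here $\Delta>0$, and the Schur complement of the lower-right block of $M_0$ is

$$\frac{E}{\Omega\Delta D^2}\big(4\Delta^2-(1-3E^2)^2\big).$$

This is positive because $2\Delta=(1-3E^2)+D^2$. Hence $M_0\succ0$.

*Case $3E^2>1$.* Take

$$J=\frac{3E^2-1}{3E^2-1+4\Delta}\in(0,1].$$

The $(s,p)$ entry of $(1-J)M_0+JM_1$ then vanishes, and its $(p,p)$ entry is non-negative. It remains to show that the upper-left block of $M_1$ is positive definite. We have $0.577<E<0.6181$, so the diagonal of this block is positive. Its determinant, multiplied by $E^2$, is

$$(3E-1)(5E-1)-\Big(\frac{7E^2-2E-1}{1-E}\Big)^2.$$

On this range the product exceeds 1.37. The fraction is positive, increasing, and less than 1.15. Since $1.15^2<1.37$, Eq. (13) follows.

**Step 5: conclusion.** By Eq. (10), $2g+\rho p=\alpha+s+q$. Since $\langle g,p\rangle\ge0$,

$$4\|g\|^2\le\|\alpha+s+q\|^2\le3(\|\alpha\|^2+\|s\|^2+\|q\|^2).$$

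Thus $V=U+JW$ satisfies $V-V'\ge\frac43\min(\epsilon,\epsilon_1)\|g\|^2$.

Lemma 1, together with $\tau<2$ and $W\ge0$, gives $V\ge F(z)$. The upper bound on $V$ in Lemma 2 follows from $\psi\le F(z)$, $\|a_-\|\le\Omega\|g_-\|$ and $\|\alpha_-\|\le\tau\|a_-\|$. Lemma 2 now proves safety, and Proposition 1 in this case. □

### 6.3 Proof of Theorem 2

For $\theta\in(1/\varphi,1]$, define

$$\tau_\theta=2(1-\theta^2),\qquad\Omega_\theta=2-(1/\theta-1)^2.$$

The first is decreasing in θ and the second is increasing. Expanding shows that

$$2-\Omega_\theta\tau_\theta=2(\theta^2+\theta-1)^2/\theta^2>0.$$

At $\theta_0=1/(1+\sqrt{2-\Omega})\in(1/\varphi,1]$, we have $\Omega_{\theta_0}=\Omega$ and $\tau_{\theta_0}=\tau_c(\Omega)$. This proves $\tau_c(\Omega)<2/\Omega$.

Given $\tau>\tau_c(\Omega)$, choose $\theta\in(1/\varphi,\theta_0)$ with $\tau_\theta\le\tau$. Take $a,c\in\mathbb R^2$ with

$$\|a\|=1,\qquad\|c\|=\frac{1-\theta}{1+\theta},\qquad\langle a,c\rangle=-\Big(1+\frac2\theta\Big)\|c\|^2.$$

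Such vectors exist because $(1+2/\theta)\|c\|\le1$ is equivalent to $\theta^2+\theta\ge1$.

Set $\alpha=(1-\theta^2)a-(1+\theta)^2c$. Then $\|\alpha-\frac{\tau_\theta}2a\|=\frac{\tau_\theta}2$ and $\langle\alpha,c\rangle<0$. Also $a-\alpha-c=\theta^2a+(\theta^2+2\theta)c$ is orthogonal to $c$. So Eq. (8) holds with $\tau_\theta$ in place of τ. Finally, with $g=(a-c)/2$,

$$4\langle a-g,\Omega g-a\rangle=\Omega(1-\|c\|^2)-2-2\langle a,c\rangle=(1-\|c\|^2)(\Omega-\Omega_\theta)>0.$$

Lemma 3 applies to $[1,\Omega]$ with strict inequality. □

### 6.4 Proof of Theorem 3

*Sufficiency.* Put $h=a-g$. Then $\|h\|\le\sigma\|g\|$, $g'=c-h$ and $\beta=g+h-c-\alpha$. Let $V=\psi+\frac{\varphi^2}2\|g\|^2$. By Lemma 1 with $\tau=1$, and since $\langle\beta,c\rangle\ge0$,

$$\begin{aligned}
V-V'\ge{}&\langle c-h,c\rangle-\langle\alpha,g\rangle+\tfrac12\|\alpha\|^2+\tfrac{\varphi^2}2\big(\|g\|^2-\|c-h\|^2\big)\\
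&-\varphi\langle g+h-c-\alpha,c\rangle\\
={}&\tfrac12\|\alpha-g+\varphi c\|^2+\tfrac\varphi2\big(\|g\|^2-\varphi\|h\|^2\big).
\end{aligned}$$

The equality uses only $\varphi^2=\varphi+1$. Hence $V-V'\ge\frac\varphi2(1-\varphi\sigma^2)\|g\|^2$. Lemma 1 also gives $F(z)\le V\le F(z)+\frac{\varphi^2}2\|g\|^2$. For $\sigma<\varphi^{-1/2}$, Lemma 2 proves safety and the remaining case of Proposition 1.

*Necessity.* Take $a,c\in\mathbb R^2$ with

$$\|a\|=1,\qquad\|c\|=\varphi^{-3},\qquad\langle a,c\rangle=-\sqrt5\,\|c\|^2,$$

which is possible because $\varphi^3=2+\sqrt5$. Set $\alpha=(a-\varphi^3c)/2$. Then $a-\alpha-c=(a+\sqrt5\,c)/2$, and Eq. (8) holds with $\tau=1$. With $g=(a-c)/2$ and $\varphi^6=9+4\sqrt5$,

$$\frac{\|a-g\|^2}{\|g\|^2}=\frac{\|a+c\|^2}{\|a-c\|^2}=\frac{10+2\sqrt5}{10+6\sqrt5}=\frac1\varphi.$$

So Eq. (9) holds for $[1-\sigma,1+\sigma]$ whenever $\sigma\ge\varphi^{-1/2}$, and Lemma 3 applies. □

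### 6.5 Proof of Proposition 2

Let $k_1=(2,-7,2,-7)$, $k_2=(1,1,-1,-1)$ and

$$Q=\tfrac1{112}k_1k_1^T+\tfrac14k_2k_2^T.$$

The two vectors are orthogonal, so $Q$ has eigenvalues $53/56,1,0,0$. Hence $I-Q=A^TA$ for some $A\in\mathbb R^{3\times4}$ of norm one, whose kernel is spanned by $k_2$.

With $x^{(1)}$ from Table 2, the vector $b=(3,4,3,4)-Qx^{(1)}$ is orthogonal to $k_2$. Therefore $b=A^Ty$ for some $y$. Consider $F(x)=\frac12\|Ax-y\|^2+3\|x\|_1$ with $\gamma=L=1$. Its gradient step is

$$x\mapsto(3,4,3,4)+Q(x-x^{(1)}).$$

For $t=0,1,2,3$, the vector $Q(x^{(t)}-x^{(1)})$ equals $-k_1+4k_2$, $0$, $-k_1-4k_2$, $0$, respectively. The four gradient steps thus give

$$(5,15,-3,7),\quad(3,4,3,4),\quad(-3,7,5,15),\quad(3,4,3,4).$$

Shrinking by 3 yields the listed $\tilde x^{(t+1)}$. The listed gates are the element-wise ratios $(x^{(t+1)}-x^{(t)})/(\tilde x^{(t+1)}-x^{(t)})$.

All minimizers of a Lasso problem have the same image under $A$. Since $\tilde x^{(1)}-\tilde x^{(2)}=(2,11,0,3)$ is not a multiple of $k_2$, at least one of these two recurring points is not a minimizer. □

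### 6.6 Proof of Proposition 3

We use cycles on roots of unity, as Goujaud et al. (2023) did for the heavy-ball method. Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$. Let $(\zeta_1,\zeta_2,\zeta_3)=(e^{i\pi/3},e^{2i\pi/3},-1)$, and let $T$ be the orthogonal map that multiplies the $j$-th component by $\zeta_j$. For $\delta,K>0$, set

$$x=(1,1,2K),\qquad w=\Big((1+\delta)\tfrac{3+i\sqrt3}4,\ \tfrac{2+i\sqrt3}4,\ K\Big),\qquad z=x+\frac{Tx-x}\eta,$$

and put $u=x-w$ and $v=w-z$. We claim that δ and $K$ can be chosen so that, for all η near 2,

$$\langle u,w-T^kw\rangle>0,\qquad\langle v,z-T^kz\rangle>0,\qquad k=1,\dots,5. \tag{14}$$

By continuity it suffices to treat $\eta=2$. Then $z=\big(\frac{3+i\sqrt3}4,\frac{1+i\sqrt3}4,0\big)$ and $v=(\delta z_1,\frac14,K)$.

In the second inner product, the first component contributes $\frac{3\delta}4(1-\cos\frac{k\pi}3)>0$. The second component contributes $0$ or $3/16$, and the third contributes $0$.

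The first inner product is $\sum_j\operatorname{Re}[\bar u_jw_j(1-\zeta_j^k)]$. At $\delta=0$ we have $\bar u_1w_1=i\sqrt3/4$ and $\bar u_2w_2=1/16+i\sqrt3/4$, so the sum equals $3/32$ for $k=2,4$. It stays positive for small $\delta>0$. For odd $k$, the third component contributes $2K^2$, so the sum is positive for large $K$. This proves Eq. (14).

Define

$$r(\xi)=\max_k\langle T^kv,\xi\rangle,\qquad h(\xi)=\max_k\langle T^ku,\xi\rangle,\qquad f(\xi)=\min_{\xi'}\Big\{h(\xi')+\tfrac12\|\xi-\xi'\|^2\Big\}.$$

The Moreau envelope $f$ is convex with a 1-Lipschitz gradient. By Eq. (14), $T^tu\in\partial h(T^tw)$ and $T^tv\in\partial r(T^tz)$. Hence $\nabla f(T^tx)=T^tu$ and $\operatorname{prox}_r(T^tw)=T^tz$. With the gate η, Eq. (2) therefore maps $T^tx$ to $T^{t+1}x$.

The six vectors $T^ku$ sum to zero, so $f\ge0=f(0)$. The six vectors $T^kv$ also sum to zero. They span $\mathbb R^5$, because $T$ has five distinct eigenvalues and every component of $v$ is non-zero. Thus the positively homogeneous function $r$ is positive away from the origin. It follows that $F$ has bounded sublevel sets and that its only minimizer is $0$, whereas $\tilde x^{(t+1)}=T^tz\ne0$ for all $t$. □
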